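# One Ranking for All Matroids in Online Learning and Competitive Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sorting a ground set once solves the minimum-cost base problem for every matroid on it. We ask whether this remains true online, when costs change and exchanges of elements are charged. We give an algorithm that sees only the costs of the $n$ elements and maintains a ranking of them. In every matroid, the greedy base of this ranking is $O(\log^2 n)$-competitive. Tuning two parameters brings its service cost within a factor $1+\varepsilon$ of the offline optimum, and gives sublinear regret against fixed and drifting bases. We also show that the ratio $\Theta(\log^2 n)$ is optimal for algorithms that do not know the matroid, even with an additive constant as large as $2^{\sqrt n}$.

**Keywords:** Online Learning, Competitive Analysis, Matroids, Greedy Algorithm, Rankings

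## 1. Introduction

Consider a decision-maker who holds a base of a matroid, such as a spanning tree, while the costs of the elements change. She pays for the elements she holds and for each exchange she makes. Online learning compares her with a base that is fixed or drifts slowly, and competitive analysis compares her with the best sequence of bases. Buchbinder, Chen, Naor and Shamir (2012) gave one fractional algorithm that can be tuned to either benchmark.

Each round of their algorithm has an update step, which looks only at the costs, and a normalization step, which searches for tight sets of the matroid. Its state therefore depends on the matroid throughout. In the offline problem the two ingredients separate completely: one sorts the elements by cost, and consults the matroid only when running the greedy algorithm on the sorted list.

*Is there an online counterpart of this sorted list?* Such a list could be published once for any number of clients. Each would have a private matroid constraint and would simply run the greedy algorithm.

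Against a fixed base the answer is known, since it suffices to sort by perturbed cumulative cost (Kalai and Vempala (2005)). Against a moving benchmark one must also forget old costs, and the right moment to forget depends on the matroid. This is already so in rank one, where a client takes the first listed member of a private subset. One subset may contain an element that has been free for a long time and should be kept. Meanwhile, the best element of an overlapping subset may have changed arbitrarily often.

**Our Contributions:** We show that one ranking suffices, and determine its competitive ratio. Our algorithm runs a weight-sharing update on the whole ground set and sorts the weights after a small multiplicative perturbation. It is $O(\log^2 n)$-competitive on all matroids simultaneously, for any number of rounds. It also interpolates between competitive analysis and regret minimization. The guarantees concern actual bases and count actual exchanges, with no rounding step.

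We prove a matching $\Omega(\log^2 n)$ lower bound for all ranking algorithms. For comparison, the fractional algorithm of Buchbinder et al. (2012), which knows the matroid, is $O(\log n)$-competitive.

**Related Work:** For a known matroid of rank $r$, Gupta et al. (2014) maintain actual bases with competitive ratio $O(\log n\log r)$, and they also treat non-uniform exchange costs. Their rounding multiplies the service cost by a logarithmic factor, so it gives no regret bound. Buchbinder et al. (2014) obtain the ratio $O(\log^2 k)$ for caching under a known matroid of rank $k$. These ratios are smaller than ours when $r$ or $k$ is very small. When $r=n^{\Omega(1)}$, as for spanning trees of simple graphs, we match the ratio of Gupta et al. without seeing the matroid, and we remove the logarithmic loss in service cost.

Daniely and Mansour (2019) combine competitiveness and regret in any known metrical task system, with regret terms that scale with its diameter. One ordering for all cache sizes is the idea behind the stack algorithms of Mattson et al. (1970). Forecasting for unknown clients, under regret against a fixed action, is studied by Kleinberg et al. (2023).

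The two components of our algorithm are classical. The weights follow a continuous-time form of Variable-Share (Herbster and Warmuth (1998)), which Blum and Burch (1997) applied to uniform task systems. The perturbation is that of Kalai and Vempala (2005). Our contribution is the proof that their combination works for every matroid at once. The induction in Claim 8 is in the style of the lower bounds of Bentley and Saxe (1980).

## 2. Preliminaries: Rankings and Greedy Bases

Let $\mathcal E$ be a set of $n\ge2$ elements. For a matroid $\mathcal M$ on $\mathcal E$ of rank $r\ge1$, let $P$ be its base polytope and let $\Gamma=1+\ln(n/r)$. We identify bases with their incidence vectors. For $x,z\in P$ put
$$d(z,x)=\tfrac12\|z-x\|_1=\sum_e\max\{0,z_e-x_e\}.$$

The cost vectors $c_1,\dots,c_T\in\mathbb R_{\ge0}^{\mathcal E}$ are fixed in advance and revealed one at a time. A *ranking algorithm* outputs random orderings $\pi_0,\dots,\pi_T$ of $\mathcal E$, where $\pi_t$ depends only on $c_1,\dots,c_t$ and internal randomness. It receives no information about $\mathcal M$. Let $B_t$ be the base obtained by scanning $\pi_t$ and keeping each element that preserves independence. The service costs, with and without lookahead, and the movement cost are
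$$S_1=\sum_{t=1}^T\langle c_t,B_t\rangle,\qquad S_0=\sum_{t=1}^T\langle c_t,B_{t-1}\rangle,\qquad M=\sum_{t=1}^Td(B_t,B_{t-1}).$$

As in Buchbinder et al. (2012), the $\alpha$-unfair benchmark is allowed to be fractional:
$$\mathrm{OPT}(\alpha)=\min_{x_1,\dots,x_T\in P}\ \sum_{t=1}^T\langle c_t,x_t\rangle+\alpha\sum_{t=2}^Td(x_t,x_{t-1}).$$
The usual competitive ratio corresponds to $\alpha=1$. We write $\mathrm{OPT}_k$ for the least service cost of a sequence in $P$ with total movement at most $k$. The following is immediate from the definitions.

**Observation 1** (Buchbinder et al. (2012)) *We have $\mathrm{OPT}(\alpha)\le\mathrm{OPT}_k+\alpha k$. If all costs lie in $[0,1]$, then $S_0\le S_1+M$.*

We use two standard facts about matroids and polymatroids (Schrijver (2003), Chapter 44). The *greedy vector* of an ordering assigns to each element its marginal rank over its predecessors.

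- **(G1)** If the ordering is by nonincreasing weight, its greedy vector has maximum weight in the base polytope.
- **(G2)** Transposing two adjacent elements transfers a nonnegative amount from the demoted element to the promoted one, and changes no other coordinate.

## 3. Results

In Algorithm 1, round $t$ occupies the time interval $[t-1,t]$. Each weight decays according to its cost, and a small fraction of the lost weight is shared equally among all elements.

---

**Algorithm 1** Ranking Algorithm

Parameters: $\eta>0$, $0<\varepsilon\le1$. Set $\sigma=\dfrac{\varepsilon}{4\ln(2n)}$, $\ \delta=\dfrac{\sigma}{n}$, $\ \nu=\sigma\eta$.

Draw independently $\xi_e\sim\mathrm{Exp}(1)$ for each $e\in\mathcal E$, and $\zeta$ uniform in $[0,1]$.

Initialize $a_e(0)=1$ for all $e$, and let $\pi_0$ be the order of decreasing $\xi_e$.

**for** $t=1,2,\dots$ **do**

- **(Update step):** For $s\in[t-1,t]$, let the weights follow the linear system
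$$a_e'(s)=-\nu c_{e,t}\,a_e(s)+\omega(s),\qquad \omega(s)=\delta\nu\,\langle c_t,a(s)\rangle. \tag{1}$$
- **(Sorting step):** Let $\pi_t$ be the order of decreasing $\ \ln a_e(t-1+\zeta)+\sigma\xi_e$.

**end for**

---

**Theorem 2** *For every matroid on $\mathcal E$, every cost sequence, and every $\alpha\ge\dfrac{2\ln(n/\sigma)}{\sigma\eta}$, Algorithm 1 attains*
$$\mathbb E S_1\le(1+\varepsilon)\,\mathrm{OPT}(\alpha)+\frac{3r\Gamma}{\eta},\qquad \mathbb E M\le4\eta\,\mathrm{OPT}(\alpha)+7r\Gamma. \tag{2}$$

Consider first the competitive end. Take $\varepsilon=1$ and the smallest $\eta$ allowed for the given $\alpha$. For $1\le\alpha\le\ln^2n$ we get
$$\mathbb E[S_1+M]\le O\!\left(\frac{\ln^2n}{\alpha}\right)\mathrm{OPT}(\alpha)+O(r\Gamma). \tag{3}$$
For $\alpha\ge\ln^2n$, the choice $\varepsilon=\min\{1,\ln(n\alpha)/\sqrt\alpha\}$ gives the $\alpha$-unfair ratio $1+O(\ln(n\alpha)/\sqrt\alpha)$. Both tunings depend only on $n$ and $\alpha$.

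For the learning end, let the costs lie in $[0,1]$, let $k\ge0$ be an integer, let $L\ge\max\{2,\mathrm{OPT}_k\}$, and put $\ell=\ln(nL)$. Observation 1 gives
$$\mathbb E S_0\le\mathbb E[S_1+M]\le \mathrm{OPT}_k+O\!\left(\sqrt{r\Gamma L}+r\Gamma+(k\ell^2)^{1/3}L^{2/3}+k\ell^2\right). \tag{4}$$
For $k\ge1$, take $\varepsilon=\min\{1,(k\ell^2/L)^{1/3}\}$ and $\eta=\min\{1,\varepsilon+\sqrt{r\Gamma/L}\}$, so that $\alpha=O(\ell^2/\varepsilon^2)$ is allowed. For $k=0$, take $\varepsilon=\eta=\min\{1,\sqrt{r\Gamma/L}\}$. One such tuning serves all matroids of rank $r$ with $\mathrm{OPT}_k\le L$.

At $k=0$, Equation (4) has the square-root form of Buchbinder et al. (2012). Its drift term has exponent $2/3$, whereas their fractional algorithm for a known matroid has exponent $1/2$. We do not know whether $2/3$ is necessary for rankings. The ratio in Equation (3), however, is optimal.

**Theorem 3** *Let $n$ be sufficiently large and let $\alpha\ge1$. Suppose a ranking algorithm satisfies*
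$$\mathbb E[S_1+M]\le\rho\cdot\mathrm{OPT}(\alpha)+2^{\sqrt n}$$
*for every matroid on $\mathcal E$ and every sequence of costs in $\{0,1\}^{\mathcal E}$. Then $\rho=\Omega(\ln^2n/\alpha)$. The same holds with $S_0$ in place of $S_1+M$.*

The additive term in Equation (3) is $O(n)$, well within this allowance. We make no claim about arbitrarily large additive constants.

The second logarithm appears already for experts. Lemma 7 gives a subset of experts on which the ranking pays $\Omega(\log^2n)$ although $\mathrm{OPT}(1)\le1$. An algorithm that knows the subset pays $O(\log n)$.

## 4. Proofs and Algorithm Derivation

We prove Theorem 2 here, and Theorem 3 in Appendix A. Fix a matroid and put $\theta_e(s)=\ln a_e(s)$. The weights stay positive, and during round $t$,
$$\theta_e'=-\nu c_{e,t}+\frac{\omega}{a_e}. \tag{5}$$
The first term is the usual cumulative cost. The second is a credit that makes the algorithm forget. We show that the smallest credit received by any base is paid for by the benchmark, and that the algorithm's base receives little more than this. Define
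$$\varphi(s)=\min_{z\in P}\sum_e\frac{z_e}{a_e(s)},\qquad V=\int_0^T\omega\varphi\,ds,\qquad F=\max_{z\in P}\langle\theta(T),z\rangle.$$

**The weights are bounded:** Summing (1) gives $(\sum_ea_e)'=-(1-\sigma)\omega/\delta$. The total weight starts at $n$ and stays positive, so $\int_0^T\omega\,ds\le\sigma/(1-\sigma)\le2\sigma$. Hence $a_e\le1+2\sigma$ at all times, and
$$F\le2\sigma r. \tag{6}$$

**Comparison with the benchmark:** The natural potential is $\langle\theta,x\rangle$, where $x$ is the position of the benchmark. It cannot be used directly, because the coordinates of $\theta$ may be arbitrarily far apart, so one exchange may change it by any amount. We therefore let $x$ move to a better point at a price $\lambda$ per exchange. The next lemma describes the optimal moves for all prices together.

**Lemma 4** *Let $\theta\in\mathbb R^{\mathcal E}$ and $x\in P$. There are finitely many triples $(\mu_j,e_j,f_j)$, with $\mu_j\ge0$ and $g_j:=\theta_{e_j}-\theta_{f_j}>0$, such that for all but finitely many $\lambda>0$ the point*
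$$z^\lambda=x+\sum_{j:\,g_j>\lambda}\mu_j(\mathbf 1_{e_j}-\mathbf 1_{f_j})$$
*lies in $P$ and maximizes $\langle\theta,z\rangle-\lambda d(z,x)$ over $z\in P$.*

**Proof** Replace each element $e$ by two parallel copies $e^-,e^+$, and impose the capacity $x_e$ on $e^-$. Intersecting an independent set polytope with capacity constraints gives a polymatroid. Its bases are exactly the ways of splitting a point $z\in P$ between the copies, subject to the capacities.

Give $e^-$ the weight $\theta_e$ and $e^+$ the weight $\theta_e-\lambda$. The best split of $z$ has weight $\langle\theta,z\rangle-\lambda d(z,x)$. By (G1), adding up the two copies in the greedy vector gives a maximizer. Break ties in $\theta$ by a fixed order.

When $\lambda$ exceeds all differences $\theta_e-\theta_f$, the minus copies come first, and this maximizer is $x$. Now decrease $\lambda$ towards zero. The ordering changes only when $\lambda$ passes a positive difference. The change is a sequence of adjacent transpositions, each promoting some $e^+$ over some $f^-$ with $\theta_e-\theta_f=\lambda$. By (G2), each adds $\mu(\mathbf 1_e-\mathbf 1_f)$ to the maximizer, for some $\mu\ge0$. These are the required triples. ∎

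**Lemma 5** $\ V\le\nu\,\mathrm{OPT}(\alpha)+F$.

**Proof** Let the price $\lambda>0$ be random, with
$$\Pr[\lambda>g]=q(g):=\frac1{1+\delta(\mathbf e^g-1)}\qquad(g\ge0).$$
Its mean is
$$\Lambda=\int_0^\infty q(g)\,dg=\frac{\ln(1/\delta)}{1-\delta}\le2\ln(n/\sigma)\le\nu\alpha.$$
Our potential is
$$W(\theta,x)=\mathbb E_\lambda\max_{z\in P}\big[\langle\theta,z\rangle-\lambda d(z,x)\big].$$
It is convex and Lipschitz in $\theta$, and
$$W(0,x)=0,\qquad W(\theta(T),x)\le F,\qquad|W(\theta,x)-W(\theta,y)|\le\Lambda\,d(x,y). \tag{7}$$

Fix $x\in P$ and a time $s$ in round $t$, and apply Lemma 4 to $\theta(s)$. Put $z^0=x+\sum_j\mu_j(\mathbf 1_{e_j}-\mathbf 1_{f_j})$. This point equals $z^\lambda$ for small $\lambda$, so it lies in $P$. The mean of the maximizers,
$$\bar z=\mathbb E_\lambda z^\lambda=z^0+\sum_j\mu_j\,q(g_j)(\mathbf 1_{f_j}-\mathbf 1_{e_j}),$$
is a subgradient of $W(\cdot,x)$ at $\theta(s)$. Hence $\frac{d}{ds}W(\theta(s),x)=\langle\theta',\bar z\rangle$ for almost every $s$.

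Consider one pair $(e,f)=(e_j,f_j)$ with gap $g=g_j$. We have $a_e/a_f=\mathbf e^g$, and $\omega\ge\delta\nu c_{e,t}a_e$ by (1). Thus (5) gives
$$\theta_f'-\theta_e'=\nu c_{e,t}-\nu c_{f,t}+\frac{\omega}{a_e}(\mathbf e^g-1)\ \ge\ \frac{\nu c_{e,t}}{q(g)}-\nu c_{f,t}.$$
This inequality dictates the choice of $q$. Since $q\le1$, it implies $q(g)(\theta'_f-\theta'_e)\ge\nu(c_{e,t}-c_{f,t})$. Summing over the pairs,
$$\langle\theta',\bar z\rangle\ \ge\ \langle\theta',z^0\rangle+\nu\langle c_t,z^0-x\rangle\ =\ \omega\sum_e\frac{z^0_e}{a_e}-\nu\langle c_t,x\rangle\ \ge\ \omega\varphi-\nu\langle c_t,x\rangle.$$

Let $x_1,\dots,x_T$ attain $\mathrm{OPT}(\alpha)$. Integrate the last inequality over round $t$ with $x=x_t$, and use (7) between rounds and at both ends. We obtain
$$F\ \ge\ V-\nu\sum_{t=1}^T\langle c_t,x_t\rangle-\Lambda\sum_{t=2}^Td(x_t,x_{t-1})\ \ge\ V-\nu\,\mathrm{OPT}(\alpha).\qquad∎$$

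**The effect of the perturbation:** Let $B(\theta)$ be the greedy base for the scores $\theta_e+\sigma\xi_e$, and define
$$p(\theta)=\mathbb E\,B(\theta),\qquad\Phi(\theta)=\mathbb E\max_{z\in P}\langle\theta+\sigma\xi,z\rangle.$$
Ties have probability zero, so $p$ is continuous and $\nabla\Phi=p$. Let
$$D=\nu\sum_{t=1}^T\int_{t-1}^t\langle c_t,p(\theta(s))\rangle\,ds,\qquad U=\int_0^T\omega\sum_e\frac{p_e(\theta(s))}{a_e(s)}\,ds.$$
Since $\zeta$ is uniform and independent of $\xi$, we have $D=\nu\,\mathbb ES_1$. By (5),
$$\Phi(\theta(T))-\Phi(0)=U-D. \tag{8}$$

The greedy base depends only on the order of the scores. By (G1), $B(\theta)$ therefore also minimizes $\sum_ez_e\mathbf e^{-\sigma\xi_e}/a_e$ over $z\in P$. Writing $\xi_{\max}=\max_e\xi_e$, we get
$$\sum_{e\in B(\theta)}\frac1{a_e}\le\mathbf e^{\sigma\xi_{\max}}\sum_{e\in B(\theta)}\frac{\mathbf e^{-\sigma\xi_e}}{a_e}\le\mathbf e^{\sigma\xi_{\max}}\varphi.$$
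As $2\sigma\le1$, Jensen's inequality gives
$$\mathbb E\,\mathbf e^{\sigma\xi_{\max}}\le\Big(\mathbb E\sum_e\mathbf e^{\xi_e/2}\Big)^{2\sigma}=(2n)^{2\sigma}=\mathbf e^{\varepsilon/2}\le1+\varepsilon.$$
Together with Lemma 5, this yields
$$U\le(1+\varepsilon)V\le(1+\varepsilon)\big(\nu\,\mathrm{OPT}(\alpha)+F\big). \tag{9}$$

**Bounding the service cost:** The perturbations are nonnegative, so $\Phi(\theta(T))\ge F$. With $\tau=\ln(n/r)$, every base $B$ satisfies $\langle\xi,B\rangle\le r\tau+\sum_e\max\{0,\xi_e-\tau\}$. Taking expectations gives $\Phi(0)\le\sigma(r\tau+n\mathbf e^{-\tau})=\sigma r\Gamma$. By (8), (9) and (6),
$$D\le(1+\varepsilon)\nu\,\mathrm{OPT}(\alpha)+\varepsilon F+\sigma r\Gamma\le(1+\varepsilon)\nu\,\mathrm{OPT}(\alpha)+3\sigma r\Gamma. \tag{10}$$
Dividing by $\nu=\sigma\eta$ proves the first bound in (2).

**Bounding the movement cost:** We use the fact that changing one score causes at most one exchange.

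**Lemma 6** *For $0\le s_1\le s_2\le T$,*
$$\mathbb E\,d\big(B(\theta(s_1)),B(\theta(s_2))\big)\le\frac1\sigma\int_{s_1}^{s_2}\sum_ep_e(\theta(s))\,|\theta_e'(s)|\,ds.$$

**Proof** Fix all scores except that of $e$, and raise the score of $e$. By (G2), the greedy base changes at most once, by an exchange that brings in $e$. Let $\tau\in[-\infty,\infty]$ be the threshold above which $e$ is in the base. Given the other scores, $e$ is in the base with probability $\min\{1,\mathbf e^{(\theta_e-\tau)/\sigma}\}$. Changing $\theta_e$ by $\Delta$ changes this probability by a factor of at most $\mathbf e^{|\Delta|/\sigma}$. Hence
$$\mathbb E\,d\big(B(\theta),B(\theta+\Delta\mathbf 1_e)\big)=|p_e(\theta+\Delta\mathbf 1_e)-p_e(\theta)|\le(\mathbf e^{|\Delta|/\sigma}-1)\,p_e(\theta).$$
Partition $[s_1,s_2]$ into short intervals, cross each one by changing one coordinate at a time, and apply the triangle inequality. Since $p$ is continuous and $\theta$ is piecewise smooth, the resulting upper bound converges to the stated integral as the partition is refined. ∎

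For each value of $\zeta$, the rankings are taken at the ordered times $0,\zeta,1+\zeta,\dots,T-1+\zeta$. Lemma 6 and (5) therefore give $\mathbb EM\le(D+U)/\sigma$. By (10), $D\le2\nu\,\mathrm{OPT}(\alpha)+3\sigma r\Gamma$. By (9) and (6), $U\le2\nu\,\mathrm{OPT}(\alpha)+4\sigma r$. This proves the second bound in (2) and completes the proof of Theorem 2.

## References

J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1(4):301–358, 1980.

A. Blum and C. Burch. On-line learning and the metrical task system problem. In *COLT*, 1997.

N. Buchbinder, S. Chen, J. Naor, and O. Shamir. Unified algorithms for online learning and competitive analysis. In *COLT*, 2012.

N. Buchbinder, S. Chen, and J. Naor. Competitive algorithms for restricted caching and matroid caching. In *ESA*, 2014.

A. Daniely and Y. Mansour. Competitive ratio versus regret minimization: Achieving the best of both worlds. In *ALT*, 2019.

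A. Gupta, K. Talwar, and U. Wieder. Changing bases: Multistage optimization for matroids and matchings. In *ICALP*, 2014.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2):151–178, 1998.

A. T. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71(3):291–307, 2005.

R. Kleinberg, R. Paes Leme, J. Schneider, and Y. Teng. U-calibration: Forecasting for an unknown agent. In *COLT*, 2023.

R. L. Mattson, J. Gecsei, D. R. Slutz, and I. L. Traiger. Evaluation techniques for storage hierarchies. *IBM Systems Journal*, 9(2):78–117, 1970.

J. Oxley. *Matroid Theory*. Oxford University Press, second edition, 2011.

A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

## Appendix A. Proofs - the Lower Bound

We first construct one episode in which some subset of experts is served badly. We then place exponentially many such episodes in a single matroid.

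The *leader* of a set $C$ in round $t$ is its first element in $\pi_{t-1}$. We say that $C$ is *hit* in round $t$ if its leader has cost $1$ in that round.

**Lemma 7** *For every integer $h\ge1$, there is a random sequence of $\{0,1\}$ cost vectors on $v\le2^{8h}$ elements with the following property. For every ranking algorithm, one can choose a set $C$ as a function of the sequence so that:*

1. *The expected number of hits of $C$ is at least $h^2/4$.*
2. *For some round $t^*$, one element of $C$ has cost zero in all rounds before $t^*$, and another has cost zero in all rounds from $t^*$ on.*

The proof presents the algorithm with a dilemma. If it keeps elements that have been free for longer ahead of newer ones, we eliminate $h$ groups in order of age. If it often lets newer groups overtake an old element, we eliminate those groups instead. Each elimination costs it $\Omega(h)$ hits.

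**The cost sequence:** Let $m=2^h$ and $N=4^h$. There are $N$ epochs. Each epoch consists of $h$ stages, numbered $h,h-1,\dots,1$ in order of time, and each stage has $h$ rounds. The total number of rounds is $R=Nh^2$.

There are groups of *slots* $G_0,\dots,G_N$. Group $G_0$ is *born* in round $1$, and group $G_i$, for $i\ge1$, in the first round of epoch $i$. For each $t\in\{1,\dots,R+1\}$, every group has $m^2$ slots that *die* in round $t$. A slot has cost $0$ in round $t$ if its birth round is at most $t$ and its death round is greater than $t$. Otherwise it has cost $1$. The number of slots is
$$v=(N+1)(R+1)m^2\le4h^2\,64^h\le2^{8h}.$$

Each group has its own fixed set of elements, which are assigned to its slots by an independent uniformly random bijection. An element has the costs of its slot. We regard the algorithm's rankings as rankings of slots, and take probabilities over both the bijections and the algorithm. The set $C$ will be a fixed set of slots.

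A *candidate* in round $t$ is a slot with birth round at most $t$ and death round at least $t$. Candidates of the same group have identical costs before round $t$. Consequently:

> **(Symmetry)** The distribution of $\pi_{t-1}$ is invariant under permuting the round-$t$ candidates within each group.

**Tests:** A *test* is a tuple $(i,\tau,j,b)$ with $1\le i\le\tau<j\le N$ and $1\le b\le h$. In round $u$ of stage $b$ of epoch $j$, consider a set made of $m/2^{u-1}$ candidates of $G_i$ and $m$ candidates of each of $G_{\tau+1},\dots,G_j$. Let $P_u$ be the probability that its leader belongs to $G_i$. By symmetry, $P_u$ does not depend on which candidates are used. The test *passes* if $\sum_{u=1}^hP_u\ge h/2$, and *fails* otherwise. This outcome is a deterministic property of the algorithm.

- A *passing chain* of length $a$ consists of indices $i_a<\dots<i_1<i_0\le j$ and passing tests $(i_b,\tau_b,j,b)$ with $\tau_b<i_{b-1}$, for $b=1,\dots,a$.
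- A *failing chain* of length $k$ consists of an index $i$ and failing tests $(i,\tau_l,j_l,b_l)$, for $l=1,\dots,k$, with $i\le\tau_1<j_1\le\tau_2<j_2\le\dots\le\tau_k<j_k$.

**Claim 8** *Let $0\le a,k\le h$. Every interval of $2^{a+k}$ indices in $\{1,\dots,N\}$ contains a passing chain of length $a$ or a failing chain of length $k$.*

**Proof** We use induction on $a+k$. The cases $a=0$ and $k=0$ are trivial. Otherwise, apply the hypothesis with $(a,k-1)$ to the first half of the interval, and with $(a-1,k)$ to the second half.

Unless we are already done, the first half contains a failing chain of length $k-1$, with some index $i$. Likewise, the second half contains a passing chain of length $a-1$, with some epoch $j$. Let $\tau$ be the last index of the first half. If the test $(i,\tau,j,a)$ passes, it extends the passing chain. If it fails, it extends the failing chain. ∎

**Proof of Lemma 7** A *batch* of size $z\in\{m,m^2\}$ for a given stage is a set of $z$ slots of one group, with death rounds as follows. In each round of the stage but the last, half of the remaining slots die. In the last round, all the remaining slots die. Provided the group has been born, the batch has $z/2^{u-1}$ candidates in round $u$ of the stage, and at least half of them die in that round.

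The set $C$ will consist of some batches, a *guard* in $G_0$ that dies in round $t^*$, and a *survivor* that is born by round $t^*$ and dies in round $R+1$. This gives the second property.

We count hits only from round $t^*$ on. In such a round, let $C'$ be the set of candidates in $C$ other than the guard. All slots of $C\setminus C'$ have cost $1$. Hence $C$ is hit whenever the leader of $C'$ dies in that round. Apply Claim 8 with $a=k=h$.

*Case 1: there is a passing chain of length $h$.* Let $t^*$ be the first round of epoch $j$, and take the survivor from $G_{i_0}$. For each $b=1,\dots,h$, take from $G_{i_b}$ a batch of size $m$ for stage $b$ of epoch $j$.

In round $u$ of stage $b$, the batches of the earlier stages are dead. Thus $C'$ consists of $m/2^{u-1}$ candidates of $G_{i_b}$ and at most $m$ candidates of each of $G_{i_{b-1}},\dots,G_{i_0}$. The indices of the latter groups lie in $(\tau_b,j]$. Removing competitors can only help $G_{i_b}$, so the leader of $C'$ is in $G_{i_b}$ with probability at least the value $P_u$ of the test $(i_b,\tau_b,j,b)$.

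By symmetry, the leader dies in this round with probability at least $P_u/2$. Since the test passes, each of the $h$ stages contributes at least $h/4$ expected hits.

*Case 2: there is a failing chain of length $h$.* Let $t^*$ be the first round of epoch $i$, and take the survivor from $G_i$. For each $l=1,\dots,h$, take from each of $G_{\tau_l+1},\dots,G_{j_l}$ a batch of size $m^2$ for stage $b_l$ of epoch $j_l$.

In round $u$ of that stage, the batches for smaller $l$ are dead, and those for larger $l$ are not yet born. Thus $C'$ consists of the survivor and $m^2/2^{u-1}\ge m$ candidates of each of $G_{\tau_l+1},\dots,G_{j_l}$. Compared with the test $(i,\tau_l,j_l,b_l)$, this set has fewer candidates of $G_i$ and more of each other group. So the survivor leads $C'$ with probability at most $P_u$.

By symmetry, the leader dies in this round with probability at least $(1-P_u)/2$. Since the test fails, each of these $h$ distinct stages contributes at least $h/4$ expected hits. ∎

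To combine episodes, we use the standard construction of paving matroids (Oxley (2011), Section 2.1).

> Let $r\ge2$, and let $\mathcal H$ be a nonempty family of proper subsets of $\mathcal E$. Suppose each has at least $r-1$ elements, and any two share at most $r-2$ elements. Then there is a matroid of rank $r$ on $\mathcal E$ in which every $(r-1)$-set is independent and every member of $\mathcal H$ is a hyperplane, that is, a flat of rank $r-1$.

**Proof of Theorem 3** By Observation 1, it suffices to bound $S_0$ from below. Let $h=\lfloor(\log_2n)/64\rfloor$, and let $v\le n^{1/8}$ be as in Lemma 7. Put $\beta=\lceil\sqrt n\rceil$ and $Q=2\beta(v+1)$.

For each $i=1,\dots,Q$, reserve a block $A_i$ of $v$ elements, a clock element $\kappa_i$, and two bit elements $y_{i,0},y_{i,1}$. This uses $Q(v+3)=O(n^{3/4})$ elements, which is at most $n$ for large $n$.

*The episodes.* Episodes are indexed by pairs $(w,i)$, with $0\le w<2^\beta$ and $1\le i\le Q$, in lexicographic order. Their number is $K=Q2^\beta\ge2^{\sqrt n}$.

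Let $\mathrm{enc}(w)$ be the $\beta$-bit representation of $w$ modulo $2^\beta$, with each bit repeated $v+1$ times. Define a string $\chi^{w,i}\in\{0,1\}^Q$ that agrees with $\mathrm{enc}(w+1)\,\mathrm{enc}(w+1)$ in its first $i$ positions, and with $\mathrm{enc}(w)\,\mathrm{enc}(w)$ in the others.

Strings of consecutive episodes differ in at most one position. For fixed $i$, either the first half always equals $\mathrm{enc}(w+1)$ or the second half always equals $\mathrm{enc}(w)$. Hence $\chi^{w,i}$ and $\chi^{w',i}$ differ in at least $v+1$ positions when $w\ne w'$. Put
$$Y_{w,i}=\{\kappa_i\}\cup\{y_{l,\chi^{w,i}_l}:1\le l\le Q\}.$$

In episode $(w,i)$, the block $A_i$ receives a fresh copy of the cost sequence of Lemma 7. The elements of $Y_{w,i}$ have cost $0$, and all remaining elements have cost $1$. Apply Lemma 7 to the rankings induced on $A_i$, treating the earlier episodes as part of the algorithm's randomness. This gives a set $C_{w,i}\subseteq A_i$.

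*The matroid.* Let $r=Q+2$ and
$$H_{w,i}=Y_{w,i}\cup(A_i\setminus C_{w,i}).$$
Each of these sets has at least $r-1$ elements. Two of them with different $i$ share only bit elements, hence at most $Q$ elements. Two with the same $i$ share at most $(Q+1)-(v+1)+v=Q$ elements. So for every outcome of the bijections, they are hyperplanes of a paving matroid $\mathcal M$ of rank $r$. The rankings do not depend on the matroid, so we may choose it after the cost sequence.

*The cost of the algorithm.* A greedy base contains the first ranked element outside any given flat, because the preceding elements do not span it. In episode $(w,i)$, the complement of $H_{w,i}$ consists of $C_{w,i}$ and elements of cost $1$. Thus $\langle c_t,B_{t-1}\rangle\ge1$ whenever $C_{w,i}$ is hit. By Lemma 7, the expectation of $S_0$ over the bijections and the algorithm is at least $Kh^2/4$. Fix bijections for which $\mathbb ES_0\ge Kh^2/4$. This fixes both the costs and $\mathcal M$.

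*The cost of the benchmark.* The independent set $Y_{w,i}$ spans $H_{w,i}$, so adding any element of $C_{w,i}$ to it gives a base. By the second property in Lemma 7, an offline solution can serve each episode at zero service cost with one exchange. Between episodes it needs at most three more exchanges: the clock element, one bit element, and the element of $C_{w,i}$. Hence $\mathrm{OPT}(\alpha)\le4\alpha K$.

The assumed guarantee now gives $Kh^2/4\le4\rho\alpha K+2^{\sqrt n}$. Since $K\ge2^{\sqrt n}$,
$$\rho\ \ge\ \frac{h^2/4-1}{4\alpha}\ =\ \Omega\!\left(\frac{\ln^2n}{\alpha}\right).\qquad∎$$
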